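# A Polynomial Lower Bound for Synchronous Gossip With Short Messages on Unknown Networks of Constant Diameter

Claude

*Autonomous unpublished manuscript*

***Abstract*—Gossip algorithms are meant for networks in which the topology is unknown, a node calls one neighbor at a time, and messages are short. If any one of these constraints is dropped, an average can be computed in time close to the diameter of the network. We show that the three together force polynomial time.**

**We work in the synchronous time model. Nodes know the identifiers of their neighbors and have unlimited memory, unlimited computing power, and shared randomness. For every large even $n$ and every gossip algorithm with messages of at most $n^{1/80}$ bits, there is an $n$-node network of diameter at most 11 on which averaging to constant accuracy takes more than $n^{1/80}$ time slots. The same is true of broadcasting one bit.**

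**The proof uses the gossip constraint only to count messages. It therefore also shows that no synchronous broadcast algorithm with short messages is nearly optimal in both time and number of messages on all networks, even when the identifiers of neighbors are known.**

***Index Terms*—Broadcast, communication complexity, distributed averaging, gossip, lower bounds.**

## I. Introduction

Sensor, peer-to-peer, and *ad hoc* networks place three constraints on a distributed computation: i) a node knows its neighbors but not the rest of the graph, ii) it can start only one conversation at a time, and iii) it can say little in each conversation. Boyd, Ghosh, Prabhakar, and Shah [1] asked how quickly an arbitrary network can compute an average under such constraints. They answered the question for algorithms that repeatedly average random pairs of values, where the time is governed by an eigenvalue.

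The eigenvalue limits only that class of algorithms. For a general algorithm the evident limit is the diameter $D$, and no two of the constraints raise this limit by much. If the graph is known, nodes can add their values along a breadth-first tree in time $O(D)$. If a node may talk to all its neighbors at once, such a tree can be built in time $O(D)$. If messages may be long, gossip delivers every value to every node in time $O(D+\operatorname{polylog}n)$ [3].

This paper shows that no comparable result holds under all three constraints. In the synchronous model, the time can be polynomial in $n$ even when $D$ is a constant.

It is tempting to prove this by joining two cliques with one edge and arguing that the edge is hard to find. The argument fails when nodes know the identifiers of their neighbors. Each node can hash its incident edges, and when the hashes are added over a clique, the internal edges cancel and the connecting edge remains [8], [9]. A lower bound must allow for this cancellation, and for every other use of the fact that an edge is known at both ends.

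### A. Problem Formulation and Definitions

A *network* is a connected graph on $n$ nodes with distinct identifiers from $U=\{1,\ldots,n^3\}$. Each node initially knows $n$, its own identifier and input, and the identifiers of its neighbors. All nodes share an unlimited supply of random bits. Memory and local computation are unrestricted.

- **Synchronous time model**: In each *round*, a node may send one message to each of any number of its neighbors. The messages arrive at the end of the round. With messages of $O(\log n)$ bits, this is the $\mathrm{KT}_1$ CONGEST model.

- **Gossip algorithms**: In each *time slot*, a node may call one neighbor and send it a message. A called node may reply to all its callers. A slot thus consists of two rounds, each with at most $n$ messages. The choice of neighbor may depend on everything the node knows. Our bounds also apply to the stricter model in which the communicating pairs must form a matching.

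- **Quantities of interest**: In *averaging*, the inputs form a vector $x(0)\in\{-1,1\}^n$ with mean $x_{\rm ave}$. The *relative error* of a vector $\hat x$ of estimates is $\|\hat x-x_{\rm ave}\mathbf 1\|_2/\|x(0)\|_2$. In *broadcast*, one node has input $1$ or $-1$, the others have input $0$, and every node must output the nonzero input.

*Definition 1:* Fix a gossip algorithm and a network. The averaging time $T_{\rm ave}(\epsilon)$ is the least number of slots after which, for every input, the relative error is below $\epsilon$ with probability at least $1-\epsilon$. The broadcast time $T_{\rm bc}(\epsilon)$ is the least number of slots after which, for every input, all outputs are correct with probability at least $1-\epsilon$.

We write $\tilde O$ to hide polylogarithmic factors.

### B. Previous Results

Rumor spreading on the complete graph takes logarithmic time [2]. On general graphs, averaging has been bounded in terms of the spectral gap [1] and the conductance [18]. With long messages, the dependence on these quantities can be removed [3]; see also [4].

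*Theorem 1 (Censor-Hillel, Haeupler, Kelner, and Maymounkov [3]):* With messages of unbounded length, a gossip algorithm can deliver every input to every node in $O(D+\operatorname{polylog}n)$ slots with high probability.

With short messages, the following is known.

*Theorem 2 (Ghaffari and Kuhn [5]):* With messages of polylogarithmic length, a gossip algorithm can broadcast in $\tilde O(\sqrt{nD})$ slots with high probability.

Dufoulon, Moses, and Pandurangan [6] give further short-message gossip algorithms for broadcast and exact aggregation, including bounds in terms of weak conductance.

A related line of work counts messages. Awerbuch *et al.* [7] showed that broadcast needs $\Omega(|E|)$ messages in the worst case if identifiers may only be compared. King, Kutten, and Thorup [9] used hashing to reduce the count to $\tilde O(n)$, in time $\tilde O(n)$. Tradeoffs between time and messages appear in [5], [10]. They leave open whether $\tilde O(D)$ rounds and $\tilde O(n)$ messages can be achieved together.

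The closest lower bound for unrestricted algorithms is due to Robinson [11]. He proves that constructing a nearly optimal spanner of stretch $2j-1$ takes $\tilde\Omega(n^{1+1/(2j)}/j^2)$ bits. This gives nothing beyond $\tilde\Omega(n)$ at logarithmic stretch, which is all that fast broadcast requires. We know of no earlier superpolylogarithmic lower bound for broadcast by unrestricted gossip algorithms in our model on networks of constant diameter.

Our proof draws on several earlier ideas. Dense layers with a planted long edge were proposed as hard instances for graph sketching in [13]. Hiding edges behind neighbors that are too few to say much is used for one-round sketches in [12]. Lemma 3 is a variant of Razborov's argument for set disjointness [15], with conditioning as in [16]. Section IV adapts the $\ell_\infty$ lower bound of Bar-Yossef *et al.* [14].

### C. Our Results

*Theorem 3:* Let $n$ be even and sufficiently large. For every synchronous gossip algorithm with messages of at most $n^{1/80}$ bits, there is an $n$-node network of diameter at most 11 on which

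$$T_{\rm ave}(1/5)>n^{1/80}\qquad\text{and}\qquad T_{\rm bc}(1/5)>n^{1/80}.$$

Together with Theorem 2, this shows that the worst-case broadcast time with polylogarithmic messages on such networks is $n^{\Theta(1)}$. We have not tried to optimize the exponent.

Theorem 3 follows from a statement that does not assume the gossip constraint.

*Theorem 4:* Let $n$ be even and sufficiently large, and let $t=\lfloor n^{1/76}\rfloor$. For every randomized synchronous algorithm with messages of at most $t$ bits, there is an $n$-node network of diameter at most 11 on which the following hold for every $r\le t$.

a) For some averaging input, with probability at least $2/5$, either more than $tn$ messages are sent in the first $t$ rounds, or the relative error after round $r$ is at least $1/5$.

b) For some broadcast input, with probability at least $2/5$, either more than $tn$ messages are sent in the first $t$ rounds, or some output after round $r$ is wrong.

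Section II constructs the network. It is a long ring of clusters, with many *bridges* between consecutive clusters and a few *shortcuts* that make the diameter small.

The proof has two steps. Section III shows that an algorithm sending few messages uses only a small fraction of the bridges. Cancellation may reveal some bridges, but it cannot reveal many. The even and odd clusters therefore communicate through a narrow channel. Section IV shows that locating a shortcut requires more communication than this channel carries.

Section V combines the two steps, Section VI gives applications, and Section VII concludes.

## II. The Network

Throughout, $n$ is even and sufficiently large. Set

$$t=\lfloor n^{1/76}\rfloor,\quad L=8t,\quad K=t^{62},\quad H=t^{74},\quad p=t^{-17},$$

$$N=\frac{n-L(H+1)}2,\qquad m=\frac NL,\qquad k=\left\lceil\frac N{t^7}\right\rceil .$$

Since $L(H+1)=o(n)$, we have $n/3\le N\le n/2$. The random network is built as follows.

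- **Clusters**: There are $L$ clusters, indexed by the cycle $\mathbb Z_L$. Each has one *head* and $H$ *hubs*. The head is adjacent to every node of its cluster.

- **Bridges**: There are $2N$ furth er nodes $a_1,b_1,\ldots,a_N,b_N$, called *terminals*. The edge $\{a_i,b_i\}$ is the $i$th *bridge*. Terminal $a_i$ belongs to an even cluster $X_i$, and $b_i$ to an odd cluster $Y_i$.

- **Shortcuts**: Choose $L-1$ distinct indices uniformly at random. Assign to them the positions $(X_i,Y_i)=(0,y)$ for odd $y$, and $(x,1)$ for even $x\ne0$. These bridges are the *shortcuts*. Every other bridge is *ordinary*, as are its terminals. The position of an ordinary bridge is an independent, uniformly random edge of the cycle, called its *type*.

- **Links to hubs**: Each terminal is adjacent to each hub of its cluster independently with probability $p$.

- **Identifiers**: All identifiers are independent and uniform on $U$.

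A terminal thus has many neighbors. Exactly one of them, its *partner*, lies outside its cluster.

*Lemma 1:* The diameter is always at most 11. With probability $1-o(1)$, the identifiers are distinct, every type has $(1+o(1))m$ ordinary bridges, and every cluster has $(1+o(1))n/L$ nodes.

*Proof:* Any two clusters are joined by a chain of at most three shortcuts. Each shortcut gives a path of length three between heads, and every node is within distance one of its head. This gives the bound 11.

Two identifiers coincide with probability at most $1/n$. The remaining claims follow from the Chernoff bound. □

An *input rule* gives each node an input that depends only on its cluster and on whether it is a head, a hub, or a terminal. We consider executions of $t$ rounds with messages of at most $t$ bits. An execution is *frugal* if the identifiers are distinct and at most $tn$ messages are sent. An edge is *used* if it carries a message.

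The next two sections prepare the proof of the following result.

*Theorem 5:* For every algorithm and every input rule, the probability that the execution on the random network is frugal and uses a shortcut is $o(1)$. The bound is uniform over algorithms and input rules.

In proving this we fix the algorithm's random bits. A node's outgoing messages are then a function of its identifier, its input, the set of its neighbors' identifiers, and what it has received. We extend this function arbitrarily to arguments that cannot occur in an execution. We require only that a node address identifiers in its neighbor set, each at most once per round, with messages of at most $t$ bits.

We use the Chernoff bound in the following form [17]. If $Z$ is a sum of independent Bernoulli variables, then

$$\Pr(Z\ge a)\le 2^{-a}\qquad\text{for } a\ge 6E[Z]. \tag{1}$$

## III. Few Bridges Are Used

*Lemma 2:* The probability that the execution is frugal and uses at least $k$ ordinary bridges is $o(1)$.

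The difficulty is that the links hiding a bridge are also known to the hubs. We will therefore rely on only $K$ of the $H$ hubs in each cluster. These hubs are numerous enough to hide the bridges, but together they send so few messages that we can take a union bound over everything they might say.

### A. Inserting One Identifier

Let $g$ be a $\{0,1\}$-valued function on subsets of $U$. Let $\ell_1,\ldots,\ell_K$ be uniform on $U$ and let $\omega_1,\ldots,\omega_K$ be Bernoulli with mean $p$, all independent. Put $\Lambda=\{\ell_j:\omega_j=1\}$. For fixed $\ell$, define

$$\psi=E_\omega[g(\Lambda)],\qquad \psi^z=E_\omega[g(\Lambda\cup\{z\})].$$

Below, $z$ is uniform on $U$, and $a_+=\max\{a,0\}$.

*Lemma 3:* If $\rho>0$ and $K\ge32\rho/p^3$, then

$$\Pr\nolimits_\ell\Big(\psi\ge2^{-\rho}\ \text{ and }\ E_z\big[(1-\psi^z/\psi)_+\big]>2p\Big)\le2^{-\rho}.$$

*Proof:* Let $\mathcal B$ be the set of $\ell$ in this event, and suppose that $\Pr(\mathcal B)>2^{-\rho}$. Then the event

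$$\mathcal E=\{\ell\in\mathcal B,\ g(\Lambda)=1\}$$

has probability greater than $2^{-2\rho}$. Let $\nu$ be the law of $(\ell,\omega)$ conditioned on $\mathcal E$. Its relative entropy with respect to the original law is at most $2\rho$ nats.

**Choosing a coordinate:** Let $\xi_j=\ell_j$ if $\omega_j=1$, and $\xi_j=\bot$ otherwise. Put $q_j=\nu(\omega_j=1\mid\ell,\omega_{>j})$.

We apply the chain rule in two orders. First reveal $\ell$ and then $\omega_K,\ldots,\omega_1$. Next reveal $\xi$ and then $\ell_1,\ldots,\ell_K$. This gives

$$\sum_jE_\nu\big[\mathrm{KL}(q_j\|p)\big]\le2\rho,$$

$$\sum_jE_\nu\Big[1_{\{\omega_j=0\}}\,\mathrm{KL}\big(\nu(\ell_j\in\cdot\mid\xi,\ell_{<j})\,\big\|\,\text{uniform}\big)\Big]\le2\rho .$$

Fix a $j$ for which the $j$th term of each sum is at most $\gamma=4\rho/K$. Note that $\gamma\le p^3/8$.

**Inserting $z$ at this coordinate:** Let $\Lambda_{-j}=\{\ell_i:i\ne j,\ \omega_i=1\}$, and define

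$$\alpha(z)=E_{\omega_{<j}}[g(\Lambda_{-j}\cup\{z\})],\qquad \alpha(\bot)=E_{\omega_{<j}}[g(\Lambda_{-j})].$$

Let $f(z)=(1-\alpha(z)/\alpha(\bot))_+$, with $f=0$ if $\alpha(\bot)=0$. The function $f$ takes values in $[0,1]$ and is determined by $(\ell_{<j},\xi_{>j})$.

For fixed $\ell$,

$$\psi=E_{\omega_{>j}}[p\,\alpha(\ell_j)+(1-p)\alpha(\bot)],\qquad \psi^z\ge E_{\omega_{>j}}[(1-p)\alpha(z)].$$

Hence

$$(\psi-\psi^z)_+\le E_{\omega_{>j}}[p\,\alpha(\ell_j)+(1-p)\alpha(\bot)f(z)].$$

Average over $z$, integrate over $\ell\in\mathcal B$, and divide by $\Pr(\mathcal E)$. By the definition of $\mathcal B$,

$$2p<\nu(\omega_j=1)+E_\nu\big[1_{\{\omega_j=0\}}E_zf(z)\big]. \tag{2}$$

**Bounding the right-hand side:** By Pinsker's inequality, $\nu(\omega_j=1)\le p+\sqrt{\gamma/2}$. By the same inequality, replacing $E_zf(z)$ with $f(\ell_j)$ changes the second term of (2) by at most $\sqrt{\gamma/2}$.

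Bayes' rule gives

$$q_j=\frac{p\,\alpha(\ell_j)}{p\,\alpha(\ell_j)+(1-p)\alpha(\bot)},$$

so $(1-q_j)f(\ell_j)=(1-q_j/p)_+$. Since $\mathrm{KL}(q\|p)\ge(p-q)^2/(2p)$ for $q\le p$,

$$E_\nu\big[1_{\{\omega_j=0\}}f(\ell_j)\big]=E_\nu\big[(1-q_j/p)_+\big]\le\sqrt{2\gamma/p}.$$

The right-hand side of (2) is therefore at most $p+2\sqrt{2\gamma/p}\le2p$, a contradiction. □

### B. Histories of a Terminal

Call the first $K$ hubs of each cluster *masking hubs*. We generate the network in two stages, which does not change its law.

In the first stage we choose the number of ordinary bridges of each type. We create that many terminals of this type in each of the two clusters concerned, without pairing them. We also choose the shortcuts, all identifiers, and all links to hubs, except the links between ordinary terminals and masking hubs. We call these data the *background*.

In the second stage we choose two independent objects:

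- a uniformly random matching between the two sides of each type, the union of these matchings being denoted $\mu$;
- independently for each ordinary terminal $v$, its links to the masking hubs.

The *candidates* of $v$ are the terminals of its type on the opposite side. The set of identifiers of the neighbors of $v$ is $F_v\cup\Lambda_v\cup\{z\}$. Here $F_v$ is fixed by the background, $\Lambda_v$ comes from the masking hubs, and $z$ is the identifier of the partner.

We record the activity of a terminal as a sequence of symbols. In each round it *emits* its outgoing messages one at a time, ordered by recipient, followed by an end mark. It then *reads* its incoming messages, ordered by sender, followed by an end mark. A message symbol consists of an identifier and a payload.

A *history* is a prefix of such a sequence. It is *short* if it has at most $t^9$ symbols. There are fewer than $2^{2t}$ possible symbols, so the number of short histories is at most $2^s$, where $s=2t^{10}$.

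For a history $\pi$ and a set $S\subseteq U$, feed the incoming symbols of $\pi$ to terminal $v$, run with neighbor set $F_v\cup S$. Let $g_{v,\pi}(S)=1$ if it emits the outgoing symbols of $\pi$, and $g_{v,\pi}(S)=0$ otherwise. Given the background, define

$$\psi_v(\pi)=E[g_{v,\pi}(\Lambda_v)],\qquad \psi_v^z(\pi)=E[g_{v,\pi}(\Lambda_v\cup\{z\})].$$

Thus $\psi_v^z$ describes $v$ with partner $z$, and $\psi_v$ describes $v$ with no partner.

Call $\pi$ *regular* for $v$ if it is short and $\psi_v(\pi)\ge2^{-2s}$. Put $\eta=t^{-8}$. An identifier $z$, or a node with that identifier, is *suspect* for $(v,\pi)$ if

$$\psi_v^z(\pi)<(1-\eta)\psi_v(\pi).$$

A background is *good* if

1) its identifiers are distinct;
2) every type has between $m/2$ and $2m$ ordinary bridges; and
3) for every ordinary $v$ and every $\pi$ regular for $v$, at most $24m/t^9$ candidates of $v$ are suspect.

*Lemma 4:* The background is good with probability $1-o(1)$.

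*Proof:* Lemma 1 covers 1) and 2). Condition on type counts satisfying 2), and fix $v$ and a short $\pi$.

The function $g_{v,\pi}$ is independent of the identifiers of the masking hubs. We may apply Lemma 3 with $\rho=2s$, since

$$32\rho/p^3=128t^{61}\le K.$$

By that lemma and Markov's inequality, except with probability $2^{-2s}$, either $\pi$ is not regular or at most a fraction $2p/\eta=2t^{-9}$ of $U$ is suspect.

The identifiers of the candidates are independent of the suspect set and of whether $\pi$ is regular. In the second case, the expected number of suspect candidates is thus at most $4m/t^9$. By (1), it exceeds $24m/t^9$ with probability at most $2^{-24m/t^9}\le2^{-2s}$.

A union bound over the at most $n2^s$ pairs $(v,\pi)$ completes the proof. □

### C. Runs With Scripted Hubs

A *script* lists messages to be sent by the masking hubs, each with its round, sender, recipient, and payload. In a *scripted run*, the masking hubs ignore what they receive and send exactly these messages. All other nodes follow the algorithm.

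*Lemma 5:* Fix a good background and a script. The probability that the scripted run is frugal and uses at least $k$ ordinary bridges is at most $2^{-k}+2^{-24\eta N}$.

*Proof:* In a scripted run, $\Lambda_v$ enters only through the behavior of $v$. Given $\mu$, the probability of any consistent complete run is therefore

$$\prod_v\psi_v^{z(v)}(\pi_v). \tag{3}$$

Here the product is over ordinary terminals, $\pi_v$ is the history of $v$, and $z(v)$ is the identifier of its partner. We will replace each ordinary terminal by a simulator that has the same probabilities $\psi_v^z$ but rarely needs to know $z$.

**The simulator:** The simulator for $v$ has a random seed. Seeds are independent across terminals and independent of $\mu$. A seed contains a coin of bias $\eta$, a fresh copy $\Lambda'_v$ of $\Lambda_v$, and further uniform random variables.

If the coin shows heads, $v$ is *exposed* from the start. Otherwise it starts *hidden*. Once exposed, it stays exposed.

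Suppose that $v$ is hidden, has history $\pi$, and must emit a symbol. It proposes the symbol $\sigma$ that the algorithm would emit with neighbor set $F_v\cup\Lambda'_v$. If $\pi\sigma$ is regular and $z$ is not suspect for $(v,\pi\sigma)$, it emits $\sigma$ and remains hidden. Otherwise it becomes exposed before emitting.

Let $u(\pi)$ be the probability that the simulator, fed the incoming symbols of $\pi$, produces $\pi$ while still hidden. This equals $(1-\eta)\psi_v(\pi)$ if all tests along $\pi$ are passed, and zero otherwise. Reading a symbol changes none of $u$, $\psi_v$, and $\psi_v^z$. Hence $u(\pi)\le\psi_v^z(\pi)$ for every $\pi$.

An exposed terminal with history $\pi$ emits $\sigma$ with probability proportional to

$$\psi_v^z(\pi\sigma)-u(\pi\sigma). \tag{4}$$

We claim that the simulator produces each $\pi$ with probability $\psi_v^z(\pi)$. This is true of the empty history. Suppose it is true of $\pi$, and that the next symbol is to be emitted. The probability of producing $\pi$ and being exposed at this emission is

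$$\psi_v^z(\pi)-\sum_\sigma u(\pi\sigma),$$

which is the sum of (4) over $\sigma$. So $\pi\sigma$ is produced with probability $u(\pi\sigma)$ while hidden, and with probability (4) while exposed. The claim follows by induction.

By (3), the simulators leave the joint law of $\mu$ and the run unchanged. A hidden terminal never addresses its partner, so every ordinary bridge that is used has an exposed end.

**Reduction to queries:** Call the seed of $v$ *bad* if its coin shows heads, or if $g_{v,\pi}(\Lambda'_v)=1$ for some short history $\pi$ that is not regular. A seed is bad with probability at most $\eta+2^s2^{-2s}\le2\eta$. By (1), except with probability $2^{-24\eta N}$, at most $24\eta N$ seeds are bad. Fix seeds with this property.

The run is now a function of $\mu$. We can compute it by asking queries of the form "is $\{v,w\}$ in $\mu$?", as follows.

- If $v$ is exposed by its coin, or proposes a history that is not regular, query all its candidates.
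- If $v$ proposes a regular history, query its suspect candidates.

No query is repeated. The answers determine whether $v$ remains hidden, and they reveal its partner whenever it becomes exposed. In particular, every ordinary bridge that is used gives a positive answer.

We count the queries in a frugal run. The histories of all terminals together contain at most $2tn$ message symbols and $2tn$ end marks. So there are at most $4tn$ proposals, and at most $4tn/t^9$ terminals reach a history that is not short. Every other terminal that queries all its candidates has a bad seed.

Using $n\le3N$, the number of queries is at most

$$4tn\cdot\frac{24m}{t^9}+2m\left(24\eta N+\frac{4n}{t^8}\right)\le M\triangleq\left\lfloor\frac{400Nm}{t^8}\right\rfloor .$$

**Few queries find few bridges:** It remains to bound the probability of $k$ positive answers among the first $M$ queries.

The positions of the first $k$ positive answers determine all the queries up to the last of these positions. They therefore determine $k$ distinct pairs that must all belong to $\mu$.

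Every type has at least $m/2$ bridges, and $k\le m/4$. So $k$ given pairs all belong to $\mu$ with probability at most $(4/m)^k$. The probability in question is thus at most

$$\binom Mk\left(\frac4m\right)^k\le\left(\frac{4eM}{km}\right)^k\le\left(\frac{1600e}t\right)^k\le2^{-k}.$$

This proves the lemma. □

### D. Proof of Lemma 2

Let $W$ be the number of messages sent by masking hubs in the actual execution. The hubs of a cluster are exchangeable, because they have equal inputs and independent, identically distributed identifiers and links. Therefore

$$E\big[W\,1_{\{\text{frugal}\}}\big]\le\frac KH\,tn=\frac n{t^{11}}.$$

By Markov's inequality, the execution is frugal with $W>N/t^{10}$ with probability at most $3/t$.

There are fewer than $2^{2t}$ possibilities for one scripted message. Hence there are at most $2^{2N/t^9}$ scripts with at most $N/t^{10}$ messages. If $W\le N/t^{10}$, the actual execution coincides with the scripted run for one of them, namely the script listing what the masking hubs actually sent.

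By Lemmas 4 and 5, the probability in Lemma 2 is at most

$$o(1)+\frac3t+2^{2N/t^9}\left(2^{-N/t^7}+2^{-24N/t^8}\right)=o(1).\qquad □$$

## IV. Locating a Shortcut Requires Communication

Lemma 2 does not say which bridges are used. An algorithm might try to spend its few discoveries on the shortcuts. We now rule this out.

Put $Q=2t(k+L)$, so that $Q=O(N/t^6)$.

*Lemma 6:* The probability that the identifiers are distinct, at most $Q$ messages cross bridges, and some shortcut is used, is $O(t^{-1/2})$.

### A. Two Facts About Protocols

For distributions $P$ and $P'$, the Hellinger distance $h$ is defined by

$$h^2(P,P')=1-\sum_w\sqrt{P(w)P'(w)}.$$

It is a metric, and the total variation distance is at most $\sqrt2\,h$. We use two facts from [14].

First, let $\sigma$ be a uniform bit, and let $\Pi$ have law $P_\sigma$ given $\sigma$. With information measured in bits,

$$h^2(P_0,P_1)\le I(\sigma;\Pi). \tag{5}$$

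Second, let $\Pi_{x,y}$ be the law of the transcript of a two-party protocol with private randomness on inputs $x$ and $y$. Then

$$h^2(\Pi_{x,y'},\Pi_{x,y})\le2\,h^2(\Pi_{x,y'},\Pi_{x',y}). \tag{6}$$

### B. Proof of Lemma 6

**A two-party simulation:** Return to the description of the network in Section II. Let $R$ be the list of identifiers of the heads, the hubs, and the terminals $a_i,b_i$. We treat $R$ as public randomness.

Alice is given $(X_i)$ and Bob is given $(Y_i)$. Alice privately draws the links to hubs in the even clusters, and Bob does so in the odd clusters. Each then knows the initial state of every node on their side. In particular, Alice knows the identifier of the partner of $a_i$, although she does not know its cluster.

They simulate the algorithm by exchanging, in each round, the messages that cross bridges. Each message is tagged with the index of its bridge. They stop if more than $Q$ such messages would be needed, and they do nothing if two identifiers coincide.

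The transcript $\Pi$ has at most $Q+2t+1$ symbols, including end marks, from an alphabet of size less than $2^{2t}$. Its entropy is therefore at most

$$C\triangleq2t(Q+2t+1)=O(N/t^5).$$

On the event in the lemma, the index of some shortcut appears in $\Pi$.

**Adding the shortcuts one at a time:** Let $i_1,\ldots,i_{L-1}$ be the random indices of the shortcuts. In *experiment $j$*, only $i_1,\ldots,i_j$ receive their shortcut positions. All other bridges are placed on independent uniform edges of the cycle. Experiment $L-1$ is our network.

In experiment $0$, the indices are independent of $\Pi$. So one of them appears in $\Pi$ with probability at most $LQ/N=O(t^{-5})$.

It suffices to show that the law of $(i_1,\ldots,i_{L-1},\Pi)$ changes by at most

$$4L\sqrt{2C/N} \tag{7}$$

in total variation from experiment $j-1$ to experiment $j$. The sum of (7) over $j$ is $O(t^2\cdot t^{-5/2})=O(t^{-1/2})$.

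**One step:** Fix $i_1,\ldots,i_{j-1}$, and call the other indices *free*. There are at least $N/2$ free indices, and $i_j$ is uniform among them.

In experiment $j-1$, generate the position of each free bridge as $\{\Delta_i,\Delta_i+\sigma_i\}$. Here $\Delta_i$ is uniform on $\mathbb Z_L$, $\sigma_i$ is a uniform sign, and all these variables are independent. Since the signs remain independent given $(\Delta,R)$,

$$\sum_{i\ {\rm free}}I(\sigma_i;\Pi\mid\Delta,R)\le C. \tag{8}$$

Fix a free index $i$, and fix $R$ and $\Delta_{-i}$. For every other free index, the position of one terminal is now known, and the owner of the other terminal can draw the sign privately. We obtain a protocol with private randomness whose inputs are $X_i$ and $Y_i$.

Write $\Pi_{x,y}$ for its transcript law, and $\Pi_e$ when $e=\{x,y\}$ is an edge of the cycle. Let $J$ be the value of $I(\sigma_i;\Pi\mid\Delta_i)$ under this conditioning. By (5),

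$$\frac1L\sum_{d\in\mathbb Z_L}h^2\big(\Pi_{\{d-1,d\}},\Pi_{\{d,d+1\}}\big)\le J.$$

The triangle and Cauchy–Schwarz inequalities now give

$$h(\Pi_e,\Pi_{e'})\le L\sqrt J$$

for any two edges $e,e'$ of the cycle.

Let $(x,y)$ be the position of the $j$th shortcut. Both $(x,x+1)$ and $(y+1,y)$ are edges of the cycle, so (6) gives

$$h(\Pi_{x,x+1},\Pi_{x,y})\le\sqrt2\,L\sqrt J.$$

Thus $h(\Pi_{x,y},\Pi_e)\le(1+\sqrt2)L\sqrt J$ for every edge $e$. The total variation distance between $\Pi_{x,y}$ and the uniform mixture of the $\Pi_e$ is therefore at most $4L\sqrt J$.

When $i_j=i$, these two laws are the conditional transcript laws in experiments $j$ and $j-1$. The indices after $i_j$ play no role in either experiment. By (8), the mean of $J$ over $i$, $R$, and $\Delta_{-i}$ is at most $2C/N$. Jensen's inequality gives (7). □

## V. Averaging Time and Broadcast Time

*Proof of Theorem 5:* Suppose the execution is frugal and uses a shortcut. If it uses at least $k$ ordinary bridges, the event of Lemma 2 occurs.

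Otherwise it uses fewer than $k+L$ bridges in all. Each carries at most $2t$ messages, so at most $Q$ messages cross bridges, and the event of Lemma 6 occurs. Both events have probability $o(1)$. □

*Proof of Theorem 4:* Consider four input rules.

- For averaging, the first rule gives $1$ to every node. The second gives $1$ to clusters $1,\ldots,4t$ and $-1$ to the other clusters.
- For broadcast, the two rules give $1$ or $-1$ to the head of cluster $0$, and $0$ to all other nodes.

Run all four executions on the same network with the same random bits. Let $\mathcal G$ be the event that the conclusions of Lemma 1 hold, and that none of the four executions both is frugal and uses a shortcut.

By Theorem 5, $\Pr(\mathcal G)=1-o(1)$. Fix a network for which $\mathcal G$ has probability at least $9/10$ over the random bits. Its identifiers are distinct and its diameter is at most 11.

Suppose that two executions use no shortcut. In both, every message stays within a cluster or passes between consecutive clusters. By induction on $r$, a node has the same state in both after round $r$ if its cluster is more than $r$ steps along the cycle from every cluster where the inputs differ. This accounts for information conveyed by silence, since the shortcuts are silent in both executions.

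For a), suppose that $\mathcal G$ occurs and both averaging executions are frugal. For every $r\le t$, the nodes in clusters $t+1,\ldots,3t$ have the same estimates in both. There are $(1/4+o(1))n$ such nodes.

The two true averages are $1$ and $o(1)$, and both input vectors have norm $\sqrt n$. By the triangle inequality, the two relative errors add up to at least $1/2-o(1)$. So one of them is at least $1/5$.

On $\mathcal G$, then, the failure described in a) occurs for at least one of the two inputs. For one of them it has probability at least $9/20$.

For b), if $\mathcal G$ occurs and both broadcast executions are frugal, the head of cluster $4t$ has the same output in both. It is wrong in one of them, and we conclude in the same way. □

*Proof of Theorem 3:* A gossip algorithm sends at most $n$ messages per round, so it never sends more than $tn$ in $t$ rounds. For large $n$ we have $2n^{1/80}\le t$. By Theorem 4, after any number of slots up to $n^{1/80}$, each of the two problems has an input with failure probability at least $2/5$. □

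## VI. Applications

### A. Time and Message Complexity

Flooding broadcasts in $O(D)$ rounds, and the algorithm of [9] uses $\tilde O(n)$ messages. Theorem 4 shows that these guarantees cannot be combined, even approximately.

*Corollary 1:* In the $\mathrm{KT}_1$ CONGEST model, no randomized algorithm can, on every network of diameter at most 11 and with probability at least $2/3$, complete a broadcast using $n^{o(1)}$ rounds and $n^{1+o(1)}$ messages. The same holds for averaging with relative error below $1/5$.

### B. Sparse Overlays and Self-Tuning

A natural way to speed up gossip is first to select a few useful neighbors for each node. This step is already hard.

*Corollary 2:* Let $n$ and $t$ be as in Theorem 4. Suppose a synchronous algorithm with messages of at most $t$ bits runs for $t-1$ rounds, after which each node selects some of its incident edges. There is a network of diameter at most 11 on which, with probability $1-o(1)$, one of the following occurs:

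- the number of messages plus the number of selections exceeds $tn$;
- the selected edges form a spanning subgraph that is disconnected or has diameter at least $4t$.

*Proof:* Add a round in which each node sends a message along each edge it selected. Apply Theorem 5 with constant inputs, and average over networks. If the budget is respected and no shortcut is used, then no shortcut was selected. Without shortcuts, clusters $0$ and $4t$ are at distance at least $4t$. □

In particular, a spanner with $n^{1+o(1)}$ edges and stretch $n^{o(1)}$ cannot always be found in $n^{o(1)}$ rounds with $n^{1+o(1)}$ short messages.

**Implication.** Boyd *et al.* [1] proposed that a network tune its own calling probabilities. Our networks admit very good ones for broadcast. If each node always calls its parent in a breadth-first tree, a rumor reaches every node within 22 slots.

A gossip procedure that tunes the probabilities and then uses them is, however, itself a gossip algorithm. With synchronous slots and short messages, tuning and broadcasting together must therefore take polynomial time on some such network.

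## VII. Conclusion

We have shown that in the synchronous model, unknown topology, one call per slot, and short messages together force polynomial time for averaging and broadcast on some networks of constant diameter. The bound applies to all randomized algorithms in this model, including those that use memory, identifiers, and hashing.

Two questions remain. The first is the correct exponent. For broadcast with polylogarithmic messages, Theorems 2 and 3 place it between $1/80$ and $1/2$.

The second concerns the asynchronous model of [1], which our theorems do not cover. Calls there are instantaneous and occur at Poisson times, so information may cross many clusters in one unit of time, and the argument of Section V does not apply.
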